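\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}

\newtheorem{state}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the attainable accuracy of anticlique bounds\\ for the measure of a cluster structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a compact metric space with a Borel probability measure, the measure missed by the best family of $k$ separated clusters can be bounded through the measures of medium edges and of anticliques of orders $k$ and $k+1$. We determine how much can be gained by using more orders. Let $\eps>0$ and $m\gs m_0(\eps)$. For any $m$ orders fixed in advance, we construct two finite spaces without medium edges whose anticlique measures of these orders coincide, while the missed measures differ by a factor of at least $c_\eps k^{(1-\eps)/\sqrt m}$. For spaces without medium edges the exponent is asymptotically sharp: the exact measures for $m$ suitable orders determine the missed measure up to a factor $C_\eps k^{(1+\eps)/\sqrt m}$. In this class, therefore, $\Theta(\ln^2k)$ orders are necessary and sufficient to reach a sufficiently large constant factor. The consecutive orders $k-m,\dots,k+m$ leave a factor of at least $ck/m^3$.

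\textit{Keywords}: clustering, compact metric space, anticlique, symmetric polynomial, real-rooted polynomial, rational interpolation.
\end{abstract}

\section{Introduction}

Suppose that a compact metric space with a probability measure is to be covered, as fully as possible, by $k$ clusters of bounded diameter lying at a distance from each other. We ask what the distribution of distances says about the measure $D$ that remains uncovered.

Pushnyakov \cite{push1} bounded $D$ in terms of the measure of edges of medium length and the measure $T_{k+1}$ of anticliques of order $k+1$, that is, of tuples of pairwise distant points. In \cite{push2} he added one more quantity, $T_k$, and obtained a much better estimate. Its core is the inequality $D\ls(k+1)T_{k+1}/T_k$ for a union of well separated clusters. The right-hand side exceeds $D$ by a factor of at most $k+1$. It is natural to go on adding anticliques of other orders and to ask how quickly this factor can be reduced.

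We show first that the obvious continuation is of little use. An estimate based on $T_{k-m},\dots,T_{k+m}$ must lose a factor $ck/m^3$ (Theorem~\ref{th:window}). The main result is that \emph{any} $m$ orders, fixed in advance, lose a factor $c_\eps k^{(1-\eps)/\sqrt m}$ when $m\gs m_0(\eps)$. This remains true if all orders below $k/2$ and above $3k/2$ are given for free (Theorem~\ref{th:lower}). The examples have no medium edges, so no assumption that such edges are rare can exclude them. Finally, for spaces without medium edges and $m\gs m_0(\eps)$, we exhibit $m$ orders whose exact measures determine $D$ up to a factor $C_\eps k^{(1+\eps)/\sqrt m}$ (Theorem~\ref{th:upper}).

Without medium edges the problem concerns coefficients of real-rooted polynomials. In that form the inequality with the factor $k+1$ is also known from volume sampling \cite{drvw}. The closest work known to us is by Anari, Oveis Gharan, Saberi and Srivastava \cite{aoss}. They show that for $m\ls\ln n$ the top $m$ coefficients of a polynomial with $n$ nonnegative roots determine the largest root up to a factor $n^{\Theta(1/m)}$. This corresponds to spaces with exactly $k+1$ clusters, for which $O(\ln k)$ consecutive orders give a constant factor. Our examples show that with more clusters the problem is strictly harder, however the orders are chosen.

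The proofs use several known devices. Laguerre's multipliers (see \cite{rs}) turn the construction of examples into an interpolation problem. Their effect on the roots is controlled by a barrier argument modelled on \cite{mss}. We solve the interpolation problem with products of the kind used by Newman \cite{newman}, and round the solution as in Markov's moment problem \cite{kn}. The upper bound rests on Darroch's theorem \cite{darroch} and on nodes of a type familiar in rational approximation \cite{tnw}.

\section{Statement of the problem}

Fix $r>0$ and an integer $k\gs2$. A \emph{space} is a compact metric space $(X,\rho)$ with a Borel probability measure $\mu$. We use the terminology of \cite{push1,push2}.

\begin{dfn}
A cluster structure of order $k$ consists of $k$ Borel sets, possibly empty, of diameter at most $2r$ and at pairwise distances at least $r$. The missed measure $D(X)$ is the infimum of $1-\sum_i\mu(X_i)$ over all such structures $\{X_1,\dots,X_k\}$.
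\end{dfn}

The measures of medium edges and of anticliques of order $j$ are
\begin{gather*}
M(X)=\tfrac12\mu\{(x,y)\in X^2\colon r<\rho(x,y)\ls3r\},\\
T_j(X)=\tfrac1{j!}\mu\{(x_1,\dots,x_j)\in X^j\colon\rho(x_i,x_l)>r\text{ for all }i<l\}.
\end{gather*}
We put $T_0=1$ and call $X$ \emph{separated} if $M(X)=0$. Let $\sigma_j$ be the elementary symmetric polynomial of degree $j$.

\begin{state}\label{st:weights}
For a separated space $X$ there are numbers $w_1\gs\dots\gs w_N>0$ with sum $1$ such that $T_j(X)=\sigma_j(w)$ for all $j$ and $D(X)=\sum_{i>k}w_i$. Every such sequence occurs. Moreover,
\begin{equation}\label{eq:two}
T_{k+1}(X)\ls D(X)T_k(X)\ls(k+1)T_{k+1}(X).
\end{equation}
\end{state}

\begin{proof}
No two points of the support of $\mu$ are at a distance in the open interval $(r,3r)$. Hence $\rho\ls r$ is an equivalence relation on the support. Its classes are at least $3r$ apart, so there are finitely many, and a set of diameter at most $2r$ meets at most one. Let $w_i$ be their measures. Conversely, take $N$ points of measures $w_i$ at pairwise distances $4r$.

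The first inequality in (\ref{eq:two}) holds because the largest of $k+1$ distinct indices exceeds $k$. The second, which is the argument of \cite[Proposition~6]{push2}, holds because the complement of any $k$ indices has weight at least $D(X)$.
\end{proof}

\begin{dfn}
For a set $S$ of positive integers, the accuracy $A_k(S)$ is the least $A\gs1$ such that $D(X)\ls A\,D(Y)$ whenever $X$ and $Y$ are separated and $T_j(X)=T_j(Y)$ for all $j\in S$. If there is no such $A$, then $A_k(S)=\infty$.
\end{dfn}

An upper estimate of $D$ in terms of $M$ and $(T_j)_{j\in S}$ takes the same value on such $X$ and $Y$. Its worst-case ratio to $D$ is therefore at least $A_k(S)$. Conversely, the supremum of $D$ over the separated spaces with given $(T_j)_{j\in S}$ is an estimate that attains this ratio on separated spaces. By (\ref{eq:two}), $A_k(\{k,k+1\})\ls k+1$.

If medium edges are allowed, no finite factor is possible. Take the points $0$, $0.9r$, $1.8r$, $2.7r$ of the line and $k-1$ further points at distance $4r$ from all others, with the uniform measure. Here $D>0$. Replacing the distance $2.7r$ by $1.8r$ gives $D=0$ and changes neither $M$ nor any $T_j$.

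Below, $c$ and $C$ denote positive absolute constants that may vary from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are also absolute.

\section{Spaces with equal anticlique measures}

A \emph{multiplier} is a polynomial $Q(x)=\prod_l(1+x/\tau_l)$ with positive \emph{parameters} $\tau_l$. For $P(y)=\sum c_iy^i$ put $Q*P=\sum Q(i)c_iy^i$. Thus $Q$ acts as the product of the commuting operators $P\mapsto P+yP'/\tau_l$.

Let $P=\prod_{i=1}^\ell(1+b_iy)$ with $b_1\gs\dots\gs b_\ell>0$. Then $P+yP'/\tau=\prod(1+\tilde b_iy)$, where the $\tilde b_i$ are the eigenvalues of $\operatorname{diag}(b)+\tau^{-1}\sqrt b\sqrt b^{\,T}$. Hence
\begin{equation}\label{eq:interlace}
\tilde b_1\gs b_1\gs\tilde b_2\gs b_2\gs\dots\gs\tilde b_\ell\gs b_\ell,
\end{equation}
and all inequalities are strict if the $b_i$ are distinct. For a polynomial with negative roots, let $\Sigma_J$ be the sum of the $J$ smallest moduli of its roots. In particular, $\Sigma_J(P)=\sum_{i\ls J}1/b_i$.

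\begin{state}\label{st:roots}
Let $0\ls d<J\ls\ell$ be integers, $P_0=(1+y)^\ell$, and $Q$ a multiplier.
\begin{itemize}
\item[(a)] If $Q$ has at most $d$ parameters smaller than $\ell$ and at most $\ell$ other parameters, then $\Sigma_J(Q*P_0)>(J-d)/25$.
\item[(b)] If some $J$ parameters of $Q$ have arithmetic mean at most $\bar\tau$, then $\Sigma_J(Q*P_0)\ls J(\bar\tau+J)/\ell$.
\end{itemize}
\end{state}

\begin{proof}
(a) For $P$ as above, the function
$$
\Phi_P(s)=-\frac d{ds}\ln P(-e^s)=\sum_i\frac{b_ie^s}{1-b_ie^s}
$$
is increasing and convex on the half-line $b_1e^s<1$. Call $s$ a barrier for $P$ if $b_1e^s<1$ and $\Phi_P(s)\ls\ell/2$. Let $s$ be a barrier, $\tau\gs\ell$ and $\tilde P=P+yP'/\tau$. For $s'\ls s$ we have $\tilde P(-e^{s'})=P(-e^{s'})(1-\Phi_P(s')/\tau)>0$. At $s'=s-2/\ell$ convexity gives
$$
\Phi_{\tilde P}(s')=\Phi_P(s')+\frac{\Phi_P'(s')}{\tau-\Phi_P(s')}\ls\Phi_P(s')+\frac2\ell\Phi_P'(s')\ls\Phi_P(s).
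$$
So $s-2/\ell$ is a barrier for $\tilde P$. Since $-\ln3$ is a barrier for $P_0$, after applying all the operators with $\tau\gs\ell$ we have $b_1<3e^2<25$. After the remaining ones, $b_{d+1}<25$ by (\ref{eq:interlace}).

(b) By (\ref{eq:interlace}), additional parameters only decrease $\Sigma_J$, so we may assume $\deg Q=J$. Then $Q*P_0$ has $b_i=1$ for $i>J$. The ratio of its two top coefficients gives
$$
\Sigma_J+\ell-J=\ell\,\frac{Q(\ell-1)}{Q(\ell)}=\ell\prod_l\Bigl(1-\frac1{\ell+\tau_l}\Bigr)\ls\ell\Bigl(1+\sum_l\frac1{\ell+\tau_l}\Bigr)^{-1}\ls\ell\Bigl(1+\frac J{\ell+\bar\tau}\Bigr)^{-1}.
$$
Thus $\Sigma_J\ls J(\bar\tau+J)/(\ell+\bar\tau+J)$.
\end{proof}

\begin{state}\label{st:transfer}
Let $0\ls d<J\ls\ell\ls k/2$ be integers and $I=\{k+J-j\colon j\in S\}\cap[0,\ell]$. Suppose that multipliers $Q_1$ and $Q_2$ satisfy the hypotheses of (a) and (b) of Proposition~\ref{st:roots}, respectively, and that $Q_1/Q_2$ is constant on $I$. Then there are separated spaces $X,Y$ with $k+J$ points each such that $T_j(X)=T_j(Y)$ for $j\in S$ and
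$$
\frac{D(X)}{D(Y)}>\frac{(J-d)\,\ell}{25J(\bar\tau+J)}.
$$
\end{state}

\begin{proof}
Let $Q_1=\gamma Q_2$ on $I$, with $\gamma>0$. Take $P$ of degree $\ell$ with simple negative roots, close to $P_0$, and put $F_1=Q_1*P$ and $F_2=\gamma\,Q_2*P$. These polynomials have simple negative roots and equal coefficients of $y^i$ for $i\in I$. By Proposition~\ref{st:roots} and continuity, $\Sigma_J(F_1)/\Sigma_J(F_2)$ exceeds the stated bound.

Let $N=k+J$. Add to both polynomials the same terms $\eps_iy^i$, $i=\ell+1,\dots,N$, choosing the $\eps_i>0$ successively small enough. Each step moves the existing simple roots arbitrarily little along the real axis and creates one negative root of arbitrarily large modulus. So the strict inequality survives.

We arrive at polynomials $\eps_N\prod_{i=1}^N(y+w_i)$ and $\eps_N\prod_{i=1}^N(y+v_i)$. They satisfy $\sigma_j(w)=\sigma_j(v)$ if $N-j\in I$ or $N-j\notin[0,\ell]$. This covers all $j\in S$ and $j=1$. Divide $w$ and $v$ by their common sum and apply Proposition~\ref{st:weights}. The missed measure is the sum of the $J$ smallest weights.
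\end{proof}

The points can be replaced by short, distant segments of the real line with constant densities. The distance then has a continuous distribution function, as assumed in \cite[Theorem~2]{push2}.

\begin{thm}\label{th:window}
For $1\ls m<k$,
$$
A_k(\{k-m,\dots,k+m\})\gs\frac{\lfloor k/2\rfloor}{100(2m+1)^3}.
$$
\end{thm}

\begin{proof}
Put $J=2m+1$ and $\ell=\lfloor k/2\rfloor$. We may assume $J\ls\ell$. Then $I\subset\{m+1,\dots,3m+1\}$. Write
$$
\prod_{i=m+1}^{3m+1}\bigl(z+\sqrt{i+1}\bigr)=h_0(z^2)+zh_1(z^2).
$$
By the Hermite--Biehler theorem \cite{rs}, if a real polynomial $h_0(z^2)+zh_1(z^2)$ has all its roots in the open left half-plane, then $h_0$ and $h_1$ have only negative roots. Here both have degree $m$. Let $Q_1$ and $Q_2$ be the multipliers proportional to $h_0(x+1)^2$ and $(x+1)h_1(x+1)^2$. Substituting $z=-\sqrt{i+1}$ shows that $Q_1/Q_2$ is constant on $I$.

The polynomial $h_1$ is monic, and its next coefficient is at most $\binom J2(3m+2)\ls J^3$. So the $J$ parameters of $Q_2$ have sum at most $3J^3$. Apply Proposition~\ref{st:transfer} with $d=J-1$ and $\bar\tau=3J^2$.
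\end{proof}

\section{Lower bound for an arbitrary set of orders}

Suppose that $S$ has at most $m\gs1$ elements in $[k/2,3k/2]$. Put
$$
J=12m,\qquad\Lambda=\{k+J+1-j\colon j\in S\cap[k/2,3k/2]\}\cap[1,\infty).
$$
When $J\ls\ell\ls k/2$, the other orders do not contribute to the set $I$ of Proposition~\ref{st:transfer}, so $I+1=\Lambda\cap[1,\ell+1]$. For $x\gs1$ and $t\gs0$ let $K_x(t)=\frac1{t+1}-\frac1{t+x}$. Then
\begin{equation}\label{eq:jump}
\int_t^\infty K_{i+1}(t')\,dt'=\ln\Bigl(1+\frac i{t+1}\Bigr).
\end{equation}
An integer-valued step function thus encodes a quotient of two multipliers. We shall first construct a real-valued function, and round it by the following classical fact.

\begin{state}\label{st:markov}
Let $\chi\colon[0,\infty)\to[-1,1]$ be measurable. There is a function $\tilde\chi$ with values $\pm1$ and at most $m$ jumps such that $\int_0^\infty\tilde\chi K_x\,dt=\int_0^\infty\chi K_x\,dt$ for all $x\in\Lambda$.
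\end{state}

\begin{proof}
Note that $K_1=0$. Let $x_1,\dots,x_p$ be the points of $\Lambda\setminus\{1\}$, and let $x_0>1$ be one more point. The vectors $(\int\chi'K_{x_l}\,dt)_{l=0}^p$ with $|\chi'|\ls1$ form a compact convex set. Starting from the vector of $\chi$, increase the coordinate $l=0$ as far as possible. We reach a boundary point, which maximizes a nonzero linear functional $(c_l)$. The corresponding function equals $\operatorname{sign}\sum_lc_lK_{x_l}$ almost everywhere. The sum equals $\frac1{t+1}\sum_l\frac{c_l(x_l-1)}{t+x_l}$ and has at most $p\ls m$ zeros.
\end{proof}

\begin{state}\label{st:gap}
Let $\tau\gs m$, let $\ell$ be an integer with $4\tau\ls\ell\ls k/2$, and put $\kappa=\sum_{x\in\Lambda,\,x\ls\tau}\sqrt{x/\tau}$. If
\begin{equation}\label{eq:gap}
\sum_{x\in\Lambda,\ \tau<x\ls\ell+1}\ln\frac{8\ell}x+\bigl(6\kappa+\log_2(160m)\bigr)\ln\frac{8\ell}\tau\ls\ln\frac\ell{40m},
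\end{equation}
then $A_k(S)\gs\ell/(850\tau)$.
\end{state}

\begin{proof}
By (\ref{eq:gap}), $J\ls\ell$. On $\mathbb C\setminus(-\infty,0]$, with principal branches, put $\zeta(z)=\sqrt{z/(z+\tau)}$ and
$$
R(z)=\frac{\sqrt z}{\sqrt z+\sqrt\ell},\qquad
\Omega_x(z)=\frac{\sqrt{\ell+x}-\sqrt{\ell+z}}{\sqrt{\ell+x}+\sqrt{\ell+z}},\qquad
B_x(z)=\frac{\zeta(z)-\zeta(x)}{\zeta(z)+\zeta(x)}.
$$
These functions are analytic, bounded by $1$, real on the positive axis and continuous up to each side of the cut. Let $q=\lceil6\kappa+\log_2(40m)\rceil$ and
$$
G=R\;\Omega_0^q\prod_{x\in\Lambda,\ \tau<x\ls\ell+1}\Omega_x\prod_{x\in\Lambda,\ x\ls\tau}B_x,\qquad\xi_0(t)=\operatorname{Im}G(-t+\mathrm i0).
$$
Cauchy's formula gives $G(x)-G(1)=\frac1\pi\int_0^\infty\xi_0K_x\,dt$. Since $G$ vanishes on $I+1$, the integral $\int_0^\infty\xi_0K_{i+1}\,dt$ does not depend on $i\in I$.

On the upper side of the cut, $z=-t$, the factors behave as follows.
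\begin{itemize}
\item $R=(t+\mathrm i\sqrt{t\ell})/(t+\ell)$ runs along a semicircle from $0$ to $1$. Its modulus $\sqrt{t/(t+\ell)}$ increases, and its variation on $[0,t]$ is at most $\frac\pi2|R(-t)|$. On $[0,\ell]$ the function $\operatorname{Im}R$ increases and is at least $|R|/\sqrt2$.
\item For $0\ls x\ls\ell+1$ and $t\ls\ell$ we have $\Omega_x=(x+t)/(\sqrt{\ell+x}+\sqrt{\ell-t})^2\gs(x+t)/(8\ell)$. Both $\Omega_x$ and $\Omega_0/t$ increase there. For $t\gs\ell$, $\Omega_x$ runs along half of the unit circle.
\item For $x\ls\tau$, $B_x$ runs along half of the unit circle while $t\ls\tau$. For $t\gs\tau$ it equals $(1-\zeta(x)v)/(1+\zeta(x)v)$ with $v=\sqrt{1-\tau/t}$, and decreases. Since $\zeta(x)^2\ls\min\{1/2,x/\tau\}$, we get
$$
B_x\gs e^{-4\sqrt{x/\tau}}\quad(t\gs\tau),\qquad-t\frac d{dt}\ln B_x\ls2\sqrt{x/\tau}\quad(t\gs2\tau).
$$
\end{itemize}

Let $Z\ls1$ be the value of $|R|\,\Omega_0^q\prod\Omega_x$ at $t=2\tau$. There both $|R|$ and $\Omega_0$ are at least $\tau/(8\ell)$, so (\ref{eq:gap}) gives $Z\ell\gs40m$. The list above has four consequences.
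\begin{enumerate}
\item The variation of $\xi_0$ on $[0,2\tau]$ is at most $(\frac\pi2+1+(\pi+1)m)Z\ls7mZ$.
\item The function $\xi_0$ increases on $[2\tau,\ell]$, because $q\gs2\kappa$.
\item We have $\xi_0(4\tau)\gs2^qe^{-4\kappa}Z/\sqrt2\gs28mZ$.
\item The variation of $\xi_0$ on $[0,\infty)$ is at most $(\pi+1)(m+q+1)\ls75m$, because $\kappa\ls m$.
\end{enumerate}
Put $\xi=J\xi_0/\xi_0(4\tau)$. Since $\xi(0)=0$, we have $\xi=\xi_+-\xi_-$, where $\xi_\pm(t)$ are the positive and negative variations on $[0,t]$. By 1--4,
$$
\xi_+(4\tau)\gs J,\qquad\xi_-(\ell)\ls3m,\qquad\xi_-(\infty)\ls33m/Z\ls\ell-3m.
$$

Apply Proposition~\ref{st:markov} to $\chi=\xi-\lfloor\xi_+\rfloor+\lfloor\xi_-\rfloor$. The function $\lfloor\xi_+\rfloor-\lfloor\xi_-\rfloor+\tilde\chi$ has the same integrals against $K_{i+1}$, $i\in I$, as $\xi$. Write each of its three terms as a sum of unit steps $\pm1_{[t,\infty)}$; the last needs at most $2m+1\ls3m$ of them. Give $Q_2$ a parameter $t+1$ for each positive step, and $Q_1$ a parameter $t+1$ for each negative step.

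By (\ref{eq:jump}), $Q_1/Q_2$ is constant on $I$. The multiplier $Q_1$ has at most $\ell$ parameters, of which at most $6m=J/2$ are smaller than $\ell$. The multiplier $Q_2$ has at least $J$ parameters not exceeding $4\tau+1$. Proposition~\ref{st:transfer} gives $A_k(S)\gs\ell/(50(4\tau+1+12m))\gs\ell/(850\tau)$.
\end{proof}

It remains to find a scale at which $\Lambda$ is sparse enough.

\begin{thm}\label{th:lower}
For every $0<\eps<1$ there are $c_\eps>0$ and $m_0(\eps)$ such that the following holds for all $k\gs2$ and $m\gs m_0(\eps)$. If $S$ has at most $m$ elements in $[k/2,3k/2]$, then
$$
A_k(S)\gs c_\eps\,k^{(1-\eps)/\sqrt m}.
$$
\end{thm}

\begin{proof}
Put $L=\ln(k/2)$ and $a=(1-\eps)L/\sqrt m$. Since $A_k(S)\gs1$, we may assume that $a$ exceeds a large constant depending on $\eps$. In particular, $L\gs\sqrt m$. For $a+\ln m\ls s\ls L$ take $\ell=\lfloor e^s\rfloor$ and $\tau=e^{s-a}$. Then $\tau\gs m$ and $4\tau\ls\ell\ls k/2$.

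Integrate both sides of (\ref{eq:gap}) over these $s$. A point $x\in\Lambda$ enters the first sum only when $-1\ls s-\ln x<a$, and its term is at most $s-\ln x+3$. It therefore contributes at most $(a+3)^2/2$ to the integral. It contributes at most $2$ to the integral of $\kappa$. So the integral of the left-hand side is at most
$$
\frac{m(a+3)^2}2+\bigl(12m+L\log_2(160m)\bigr)(a+3)=\frac{L^2}2\Bigl((1-\eps)^2+O\Bigl(\frac1a+\frac{\ln m}{\sqrt m}\Bigr)\Bigr).
$$
The integral of the right-hand side is $\frac{L^2}2\bigl(1-O(\ln m/\sqrt m)\bigr)$. For large $a$ and $m$, inequality (\ref{eq:gap}) thus holds for some $s$, and $A_k(S)\gs e^a/1700$.
\end{proof}

\section{Estimates for the anticlique polynomial}

We turn to the upper bound. Let $X$ and $Y$ be separated spaces with $T_{k+1}>0$. Write
$$
f(z)=\sum_jT_j(X)z^j=\prod_i(1+z/t_i),\qquad t_i=1/w_i,\quad t_1\ls t_2\ls\dots,
$$
and let $g$ be the same polynomial for $Y$. Put $\nu_f(t)=\#\{i\colon t_i\ls t\}-k$, with positive and negative parts $\nu_f^\pm$, and $u=\ln(f/g)$. Then
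\begin{equation}\label{eq:nu}
D(X)=\int_0^\infty\nu_f^+(t)\frac{dt}{t^2},\qquad u(z)=\int_0^\infty(\nu_f-\nu_g)(x)\,\frac z{x+z}\,\frac{dx}x .
\end{equation}

For $z>0$ the numbers $P_j^f=T_j(X)z^j/f(z)$ form the distribution of a sum of independent Bernoulli variables with parameters $p_i=z/(z+t_i)$. Its mean is $E_f=zf'/f$. Its variance is $V_f=zE_f'=\sum p_i(1-p_i)$, and $|zV_f'|\ls V_f$.

Such a distribution is log-concave, and by Darroch's theorem \cite{darroch} each of its modes differs from the mean by at most $1$. At $z_j=T_{j-1}(X)/T_j(X)$ both $j-1$ and $j$ are modes, so
\begin{equation}\label{eq:darroch}
j-1\ls E_f(z_j)\ls j.
\end{equation}

\begin{state}\label{st:local}
Let $3\ls j\ls k+1$, and let $X$ and $Y$ have the same $T_{j-1}$ and $T_j$. Then at $z=z_j$:
\begin{itemize}
\item[(a)] $|zu'|\ls1$ and $|u|\ls C+\frac12\ln(1+V_f+V_g)$;
\item[(b)] if $T_{j-2}$ and $T_{j-3}$ also coincide, then $1+V_f\asymp1+V_g$ and $|u|\ls C(1+V_f)^{-1/2}$.
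\end{itemize}
\end{state}

\begin{proof}
(a) We have $zu'=E_f-E_g$ and $u=\ln(P_j^g/P_j^f)$. Use (\ref{eq:darroch}) and the fact that, by Chebyshev's inequality, the probability of a mode lies between $c(1+V)^{-1/2}$ and $1$.

(b) Let $h=\ln(z_j/z_{j-2})$. By (\ref{eq:darroch}), each of $E_f$ and $E_g$ increases on $[z_{j-2},z_j]$ by an amount between $1$ and $3$. Since $|zV'|\ls V$, at $z_j$ we have $V_f(1-e^{-h})\ls3$ and $V_g(e^h-1)\gs1$. If $V_f\gs6$, this gives $V_g\gs V_f/6$. By symmetry, $1+V_f\asymp1+V_g$.

For bounded variances the last claim follows from (a), so let them be large. For either distribution, shifted by $j-1$, the characteristic function satisfies $|\varphi(\theta)|\ls e^{-V(1-\cos\theta)}$, and $\ln\varphi(\theta)=-V\theta^2/2+O(|\theta|+V|\theta|^3)$ for $|\theta|\ls1$. Integrating $\varphi$ and $(2-2\cos\theta)\varphi$ over $[-\pi,\pi]$, we obtain
$$
P_{j-1}=\frac{1+O(V^{-1/2})}{\sqrt{2\pi V}},\qquad2P_{j-1}-P_{j-2}-P_j=\frac{1+O(V^{-1/2})}{V\sqrt{2\pi V}}.
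$$
The ratio of the left-hand sides is the same for $f$ and $g$. Hence $V_f/V_g=1+O(V_f^{-1/2})$ and $u=\ln(P_{j-1}^g/P_{j-1}^f)=O(V_f^{-1/2})$.
\end{proof}

Put
$$
z_*=z_{k+1},\qquad H=\sum_{i\ls k+1}t_i,\qquad U_f=\sum_{i\ls k}(1-p_i),\qquad W_f=\sum_{i>k}p_i,\qquad\psi=k-E_f.
$$
Then $W_f$ increases with $z$, the function $\psi=U_f-W_f$ decreases, and
\begin{equation}\label{eq:var}
V_f\ls U_f+W_f=k-E_f+2W_f.
\end{equation}
The same inequality holds for $g$.

\begin{state}\label{st:centre}
Let $k\gs3$ and $T_j(X)=T_j(Y)$ for $k-2\ls j\ls k+1$. Then
\begin{equation}\label{eq:centre}
z_*\ls H,\qquad W_f(z_*)+W_g(z_*)\ls CH/z_*,\qquad W_f(z_*)\ls Cz_*D(Y).
\end{equation}
There is an absolute constant $C_1\gs1$ such that for $t_{k+1}\ls z\ls z_*/C_1$
\begin{equation}\label{eq:psi}
\frac H{4z}\ls\psi(z)\ls\frac Hz,\qquad V_f(z)\asymp\frac Hz.
\end{equation}
\end{state}

\begin{proof}
To each set of $k$ indices adjoin the least missing index, which is at most $k+1$. This gives $T_k\ls HT_{k+1}$, that is, $z_*\ls H$.

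At $z_*$ we have $U\ls W\ls U+1$ for both polynomials, by (\ref{eq:darroch}). Either $p_i\ls1/2$ for all $i>k$, and then $W\ls2V$, or $p_i\gs1/2$ for all $i\ls k$, and then $U\ls2V$. Together with (\ref{eq:var}) this gives $1+W\asymp1+V$. By Proposition~\ref{st:local}(b), $1+W_f\asymp1+W_g$. Now $W_f\ls1+U_f\ls2H/z_*$ and $W_g\ls z_*D(Y)$, while $z_*D(Y)\gs1$ by (\ref{eq:two}). This proves (\ref{eq:centre}).

For $t_{k+1}\ls z\ls z_*$ we have $H/(2z)-1\ls U_f\ls H/z$, $V_f\gs H/(4z)$ and $1+W_f\ls3H/z_*$. With (\ref{eq:var}), these inequalities give (\ref{eq:psi}).
\end{proof}

\section{Sharpness of the lower bound}

Let $k\gs8$, let $1/\eta\gs10$ be an integer, and let $a>0$. Consider the positive integers $n$ for which
$$
s_n=a\bigl(\sqrt{2n}-\eta^{-3}\bigr)\in[0,\ln(k/2)],
$$
and put $j_n=k-\lceil e^{s_n}\rceil$. Call $n$ \emph{marked} if it is divisible by $1/\eta$. Let $S$ consist of $k-2,\dots,k+1$, of all $j_n$ and $j_n-1$, and of $j_n-2$ and $j_n-3$ for marked $n$. Then
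\begin{equation}\label{eq:size}
|S|\ls(1+\eta)\Bigl(\frac{\ln k}a+\eta^{-3}\Bigr)^2+4.
\end{equation}
Put $\Gamma=e^{(1+7\eta)a}$.

\begin{state}\label{st:compare}
There is $a_0(\eta)$ with the following property. If $a\gs a_0(\eta)$ and $T_j(X)=T_j(Y)$ for $j\in S$, then for $t_{k+1}\ls t\ls z_*/\Gamma$
$$
\nu_f(t)\ls6(\Gamma t)^2\int_{\Gamma t}^\infty\nu_g^+(x)\frac{dx}{x^3}.
$$
\end{state}

\begin{proof}
We shall integrate $\nu_f-\nu_g$ against a positive rational function concentrated on $[t,\Gamma t]$. Its poles are chosen so that Proposition~\ref{st:local} controls the integral.

Put $s=\ln(H/t)$, so that $(1+7\eta)a\ls s\ls\ln(k+1)$, and put $\lambda=(s+(\eta^{-3}-2)a)/a^2$. Then $s\ls\lambda a^2\ls\eta^{-3}s$ and $\eta^2\lambda a\gs9$. We write $o(s)$ for a quantity whose ratio to $s$ tends to zero as $a\to\infty$ with $\eta$ fixed, uniformly in $k,X,Y,t$. In particular, $1$, $\ln s$, $\lambda$ and $\lambda a$ are $o(s)$.

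\emph{The poles.} Let $d_n=s-s_n$ and
\begin{align*}
N_1&=\{n\colon\eta a\ls d_n\ls(1+2\eta)a\},\\
N_2&=\{n\text{ marked}\colon(1+3\eta)a\ls d_n\ls(1+4\eta)a\},\\
N_3&=\{n\text{ marked}\colon(1+5\eta)a\ls d_n\ls(1+6\eta)a\}.
\end{align*}
The range $\eta a\ls d_n\ls(1+6\eta)a$ corresponds to values of $s_n$ in $[\eta s/2,\ln(k/2)]$. On this range the derivative of $n=\frac12(s_n/a+\eta^{-3})^2$ with respect to $s_n$ lies in $[\lambda,2\lambda]$. Hence the three sets have $o(s)$ elements, and
\begin{equation}\label{eq:count}
|N_2|,|N_3|\gs\frac{\eta^2\lambda a}2\gs2,\qquad2\sum_{n\in N_1}d_n\gs2\lambda\int_{\eta a}^{(1+\eta)a}y\,dy\gs(1+2\eta)s.
\end{equation}

For $n$ in these sets put $x_n=z_{j_n}$. By (\ref{eq:darroch}), $e^{s_n}\ls\psi(x_n)\ls e^{s_n}+2$. For large $a$, (\ref{eq:psi}) gives $\psi(t)>\psi(x_n)>\psi(\Gamma t/C_1)$. So (\ref{eq:psi}) applies at $x_n$, and
\begin{equation}\label{eq:place}
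\ln(x_n/t)=d_n+O(1),\qquad V_f(x_n)\asymp e^{s_n}.
\end{equation}
Also $V_g(x_n)\ls Ce^s$, by (\ref{eq:darroch}), (\ref{eq:var}) and (\ref{eq:centre}).

Distinct $s_n$ differ by at least $1/(2\lambda)$, and $\ln\psi(x_n)=s_n+O(e^{-\eta s/2})$. On the interval in question, $|d\ln\psi/d\ln z|=V_f/\psi\ls C$. Therefore the numbers $\ln x_n$ are separated by at least $h=c/(1+\lambda)\ls1$.

\emph{The test function.} Put
$$
\phi(x)=\prod_{n\in N_1}\Bigl(\frac x{x+x_n}\Bigr)^2\prod_{n\in N_2}\frac x{x+x_n}\prod_{n\in N_3}\frac{x_n}{x+x_n},\qquad\mathcal I=\int_0^\infty\phi(x)\frac{dx}x.
$$
Between the points $x_n$ of $N_2$ and those of $N_3$ lies an interval of logarithmic length at least $1$, on which every fraction is at least $1/2$. Hence $\mathcal I\gs e^{-o(s)}$. By (\ref{eq:count}) and (\ref{eq:place}), for large $a$,
\begin{align}
\phi(x)&\ls\frac xt\prod_{n\in N_1}\Bigl(\frac t{x_n}\Bigr)^2\ls\frac xH\,e^{-2\eta s+o(s)}\ls\frac{\mathcal Ix}{6H}&&(x\ls t),\label{eq:left}\\
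\phi(x)&\ls\Bigl(\frac{\Gamma t}x\Bigr)^2\prod_{n\in N_3}\frac{x_n}{\Gamma t}\ls\Bigl(\frac{\Gamma t}x\Bigr)^2e^{-\eta^3s/4}\ls\mathcal I\Bigl(\frac{\Gamma t}x\Bigr)^2&&(x\gs\Gamma t).\label{eq:right}
\end{align}

Expand $\phi$ in partial fractions:
$$
\phi(x)=\sum_n\Bigl(c_n\frac{x_n}{x+x_n}+c_n'\frac{xx_n}{(x+x_n)^2}\Bigr),\qquad c_n'=0\text{ for }n\notin N_1.
$$
The principal part of $\phi(-x_ne^w)$ at $w=0$ is $-c_n/w-c_n'/w^2$. So $|c_n|$ and $|c_n'|$ are at most the maximum modulus of this function on $|w|=h/2$.

On this circle the fraction with index $n$ is $O(1/h)$. Consider a fraction whose pole $-x_l$ is the $i$th on either side of $-x_n$. Its modulus is at most $(1-e^{-ih/2})^{-1}$. If $n\in N_1$ and $l\in N_2$, this bound can be multiplied by $|x|/x_l\ls e^{-\eta a/2}$. Since $\prod_{i\gs1}(1-e^{-ih/2})^{-1}\ls e^{\pi^2/(3h)}=e^{o(s)}$, we get
$$
|c_n|\ls e^{o(s)}\quad(n\in N_2\cup N_3),\qquad|c_n|+|c_n'|\ls e^{-\eta^3s/4+o(s)}\quad(n\in N_1).
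$$

\emph{Comparison.} Proposition~\ref{st:local}(a) gives $|u(x_n)|+|x_nu'(x_n)|=O(s)$ for $n\in N_1$. Proposition~\ref{st:local}(b) gives $|u(x_n)|\ls Ce^{-\eta s/4}$ for $n\in N_2\cup N_3$. Hence, by (\ref{eq:nu}), for large $a$
$$
\int_0^\infty(\nu_f-\nu_g)\,\phi\,\frac{dx}x=\sum_n\bigl(c_nu(x_n)+c_n'x_nu'(x_n)\bigr)\ls\frac{\mathcal I}6.
$$
The functions $\nu_f$ and $\nu_g$ are nondecreasing, $t\ls H$, and $\int_0^\infty\nu_f^-\,dx=\sum_{i\ls k}t_i\ls H$. So (\ref{eq:left}) and (\ref{eq:right}) give
\begin{gather*}
\int_0^\infty\nu_f\,\phi\,\frac{dx}x\gs\frac56\,\mathcal I\nu_f(t)-\frac{\mathcal I}6,\\
\int_0^\infty\nu_g\,\phi\,\frac{dx}x\ls\mathcal I\nu_g^+(\Gamma t)+\mathcal I(\Gamma t)^2\int_{\Gamma t}^\infty\nu_g^+\frac{dx}{x^3}\ls3\mathcal I(\Gamma t)^2\int_{\Gamma t}^\infty\nu_g^+\frac{dx}{x^3}.
\end{gather*}
Since $\nu_f(t)\gs1$, the last three inequalities prove the claim.
\end{proof}

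\begin{thm}\label{th:upper}
For every $\eps>0$ there are $C_\eps$ and $m_0(\eps)$ such that, for all $k\gs2$ and $m\gs m_0(\eps)$, some set $S\subset\{1,\dots,k+1\}$ of at most $m$ orders satisfies
$$
A_k(S)\ls C_\eps\,k^{(1+\eps)/\sqrt m}.
$$
\end{thm}

\begin{proof}
For $k<8$ take $S=\{k,k+1\}$. Otherwise choose $\eta$ with $(1+7\eta)(1+\eta)\ls1+\eps$, put $a=\max\{a_0(\eta),(1+\eta)\ln k/\sqrt m\}$, and take the set $S$ defined above. By (\ref{eq:size}), $|S|\ls m$ when $m$ is large in terms of $\eta$.

Let $X$ and $Y$ be separated spaces with the same $T_j$ for $j\in S$. If $T_{k+1}=0$, then $D(X)=0$. Otherwise, Proposition~\ref{st:compare} and a change in the order of integration give
$$
\int_0^{z_*/\Gamma}\nu_f^+(t)\frac{dt}{t^2}\ls6\Gamma\int_0^\infty\nu_g^+(x)\frac{dx}{x^2}=6\Gamma D(Y).
$$
By (\ref{eq:centre}), the rest of the integral is
$$
\int_{z_*/\Gamma}^\infty\nu_f^+(t)\frac{dt}{t^2}=\sum_{i>k}\min\Bigl\{\frac1{t_i},\frac\Gamma{z_*}\Bigr\}\ls\frac{2\Gamma}{z_*}W_f(z_*)\ls C\Gamma D(Y).
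$$
Thus $D(X)\ls C\Gamma D(Y)$, and $\Gamma\ls e^{2a_0(\eta)}k^{(1+\eps)/\sqrt m}$.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} together give
$$
c_\eps\,k^{(1-\eps)/\sqrt m}\ls\inf_{|S|\ls m}A_k(S)\ls C_\eps\,k^{(1+\eps)/\sqrt m}\qquad(k\gs2,\ m\gs m_0(\eps)).
$$
In particular, for each sufficiently large constant $A$, the least number of orders that determine the missed measure of every separated space up to the factor $A$ is $\Theta(\ln^2k)$ as $k\to\infty$.

\end{document}
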